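\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{On Second-Order Methods for Bilevel Optimization\\
with a Nondifferentiable Hyperfunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

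\begin{document}
\maketitle

\begin{abstract}
Cubic regularization finds an $\eps$-second-order stationary point (SOSP) of a nonconvex--strongly-convex bilevel problem in the optimal $\cO(\eps^{-1.5})$ oracle calls when both levels are unconstrained. That result rests on a Lipschitz hyper-Hessian, whereas one lower-level inequality can make the hyperfunction nondifferentiable. We show that the rate survives. We allow a polyhedral upper-level domain and arbitrary coupled linear inequalities at the lower level, and we assume neither linear independence nor strict complementarity. Stationarity is defined through second-order subjets, which gives the usual notion at smooth points and excludes concave kinks. A baseline method comes within distance $\delta$ of an $\eps$-SOSP in $\cO(\eps^{-1.5}+\log\log\delta^{-1})$ calls, but we show that this task is NP-hard. Our main method is tractable. It is deterministic, makes $\cO(\eps^{-1.5})$ oracle calls in a single loop, and solves polynomially many linear programs, convex quadratic programs and eigenvalue problems. It returns an $\eps$-SOSP of a problem in which the lower-level data are perturbed by $\cO(\eps^{1.5})$ and the upper-level objective by a linear term of size $\cO(\eps)$. The oracle bound is optimal in $\eps$, and without constraints it recovers the guarantee of Bi, Li, Hong and Zhang.
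\end{abstract}

\section{Introduction}\label{sec:1}

In a bilevel problem, a leader optimizes an objective that depends on the optimal response of a follower. Such problems arise in hyperparameter selection \citep{franceschi}, pricing and network design \citep{colson}. The follower often faces capacity, budget or sign constraints. We therefore study
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Phi(x):=f(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in\RR^n}\{g(x,y):Ay+Bx\le c\}.
\end{equation}
The polyhedron $X\subseteq\RR^m$ and the data $A\in\RR^{q\times n}$, $B\in\RR^{q\times m}$, $c\in\RR^q$ are given explicitly. The smooth functions $f$ and $g$ are available through an oracle, $g$ is strongly convex in $y$, and $f$ may be nonconvex.

When $q=0$ and $X=\RR^m$, standard assumptions give the hyperfunction $\Phi$ a Lipschitz Hessian. Perturbed hypergradient methods then escape saddle points with high probability \citep{huang,yang23}, and \citet{yang26} reach the rate $\eps^{-1.5}$ up to a logarithm. The single-loop method SLCRN of \citet[Theorem~4.1]{bi} removes the logarithm. In $\cO(\eps^{-1.5})$ oracle calls it finds, deterministically, a point with
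\begin{equation}\label{eq:smoothsosp}
\|\nabla\Phi(x)\|\le\eps,\qquad \lambda_{\min}(\nabla^2\Phi(x))\ge-\sqrt\eps .
\end{equation}

When $q\ge1$, the function $\Phi$ can have kinks where the active set changes, and its minimizers can lie on them. Neither derivative in \eqref{eq:smoothsosp} need exist. The following definition, based on the second-order subjet \citep{cil}, uses neither.

\begin{definition}[SOSP]\label{def:sosp}
A point $x\in S$ is an $(\eps,\gamma)$-SOSP of a function $\varphi$ on a set $S$ if there is a vector $\xi$ with $\|\xi\|\le\eps$ such that, as $x'\to x$ in $S$,
\begin{equation}\label{eq:sosp}
\varphi(x')\ge\varphi(x)+\ip{\xi}{x'-x}-\frac\gamma2\|x'-x\|^2+o(\|x'-x\|^2).
\end{equation}
An $\eps$-SOSP is an $(\eps,\sqrt\eps)$-SOSP.
\end{definition}

At an interior point where $\Phi$ is twice differentiable, being an $\eps$-SOSP is exactly \eqref{eq:smoothsosp}. At any point, \eqref{eq:sosp} implies that no feasible unit direction has slope below $-\eps$. For instance, it rejects the maximizer of $-|x|$, which is both Clarke and Goldstein stationary.

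Does the rate $\eps^{-1.5}$ need a smooth hyperfunction, or only smooth data? We prove that smooth data suffice. We give two lifted cubic regularization methods. The first, GLCR, minimizes its models globally. The second, FLCR, uses a tractable search over faces of polyhedra.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=1.6em]
\item \textbf{The optimal rate without differentiability, by a tractable method.}
FLCR finds an $\eps$-SOSP of a slightly perturbed instance of \eqref{eq:problem} in $\cO(\eps^{-1.5})$ oracle calls and polynomial additional work (Theorem~\ref{thm:main}). It also returns the perturbation. Active constraints may be linearly dependent, multipliers may be nonunique, and strict complementarity may fail. The oracle is the one used by SLCRN, and the guarantee of \citet{bi} follows as a special case (Corollary~\ref{cor:smooth}).

\item \textbf{The role of the perturbation.}
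GLCR approaches an $\eps$-SOSP of the unperturbed $\Phi$ at essentially the same oracle cost (Theorem~\ref{thm:global}). Doing so is NP-hard (Proposition~\ref{prop:hard}). Thus the perturbation is needed for computational reasons only.
\end{itemize}
To our knowledge, these are the first $\cO(\eps^{-1.5})$ guarantees of second-order stationarity for bilevel problems with a nondifferentiable hyperfunction.

\subsection{Related Work}

The closest results are those of \citet{bi} and \citet{yang26}. Both apply the cubic regularized Newton method \citep{np} to $\Phi$ or to a smooth surrogate of it, and both exclude constraints.

\subsubsection*{Constrained and Nonsmooth Bilevel Optimization}
For linear inequalities with $A$ of full row rank, \citet{kornowski} find a $(\delta,\eps)$-Goldstein point in $\widetilde\cO(m\delta^{-1}\eps^{-3})$ calls by a randomized method. They use only gradients and need less smoothness than we do. \citet{khanduri} restore differentiability with a random linear perturbation of the lower level. Barrier methods restore it by smoothing the constraints \citep{jiang24,grigas}. These works concern first-order stationarity, and \citet{jiang26} discuss the regularity assumptions common in this area. \citet{guan} compute Goldstein-type second-order points, with an application to differentiable hyperfunctions that lack a Hessian. For complementarity constraints, \citet{wang25,wang26} bound the cost of approximate C- or M-stationarity, which are first-order notions.

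\subsubsection*{High-Order Methods for Composite and Constrained Problems}
Placing a Taylor polynomial inside a nonsmooth outer function is an established idea \citep{dil,cgt,nabou}. For convex monotone outer functions, the second-order method of \citet{nabou} approaches first-order stationary points at the rate $\eps^{-1.5}$. \citet{cgt} obtain $\cO(\eps^{-3})$ for a different, model-based second-order notion. \citet{dimou} treat smooth equality constraints.

We borrow several other ideas. Exact penalization through an error bound is classical \citep{lpr}. The second stage of GLCR turns the construction of \citet{bp} into an algorithm. Alternating projected gradient steps with negative curvature steps on a face follows \citet{lu}, who work on one convex polyhedron. Here the search runs over a union of exponentially many polyhedra, and its certificate has to be carried from a model to the hyperfunction.

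\section{Cubic Regularization without a Hyper-Hessian}\label{sec:2}

This section rewrites \eqref{eq:problem} so that all nonsmoothness lies in a known set. We then bound the error made by expanding the remaining smooth functions.

\subsection{Lifting the Lower Level}

For $a\in\RR^n$ and $b=(b^1,b^2)\in\RR^n\times\RR^q$, define the perturbed problem
\begin{align*}
y(x,b)&=\argmin_y\{g(x,y)-\ip{b^1}{y}:Ay+Bx\le c+b^2\},\\
\Phi_{a,b}(x)&=f(x,y(x,b))-\ip{a}{y(x,b)} .
\end{align*}
Its domain $X_b$ consists of the $x\in X$ for which the lower level is feasible. Note that $\Phi_{0,0}=\Phi$.

For $I\subseteq\{1,\dots,q\}$, let $\cN_I$ be the convex cone generated by the rows of $A$ indexed by $I$, with $\cN_\emptyset=\{0\}$. For a slack vector $s\ge0$, let $I(s)=\{i:s_i=0\}$. We write $z=(x,y)$, $u=(v,s)\in\RR^n\times\RR^q$ and $w=(z,u)$, and set
\[
W=\{w:x\in X,\ s\ge0,\ v\in\cN_{I(s)}\},\qquad
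P_I=\{w:x\in X,\ s\ge0,\ s_I=0,\ v\in\cN_I\}.
\]
The set $W$ is the union of the polyhedra $P_I$, so it is closed. Define the residual
\[
r(w)=G(z)+u,\qquad G(z)=\bigl(\nabla_yg(z),\ Ay+Bx-c\bigr).
\]
The KKT conditions characterize the minimizers of a differentiable convex function on any polyhedron. Hence every $w\in W$ satisfies $y=y(x,r(w))$. Conversely, for each $x\in X_b$, exactly one point of $W$ has upper-level component $x$ and residual $b$. We denote it by $w(x,b)$.

\subsection{Stability of the Lower Level and Accuracy of the Model}

All norms are Euclidean norms or the induced operator norms.

\begin{assumption}\label{as:1}
The function $f$ is $C^2$, the function $g$ is $C^3$, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$. The lower level of \eqref{eq:problem} is feasible for every $x\in X$, and $\Phi^*:=\inf_X\Phi>-\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
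There are positive constants $C,L_f,\ell,L_g$ such that
\begin{enumerate}[nosep]
\item $\|\nabla_yf\|\le C$, and $\nabla^2f$ is $L_f$-Lipschitz in $z$;
\item $\nabla_yg$ is $\ell$-Lipschitz in $z$, and its second derivative is $L_g$-Lipschitz in $z$.
\end{enumerate}
\end{assumption}

Up to numerical factors, these conditions on $f$ and $g$ are among those of \citet{bi}, whose proof also uses lower boundedness.\footnote{Their list includes a global bound on $\nabla_yg$. Such a bound cannot hold together with strong convexity on $\RR^n$, and we do not assume it.} An \emph{oracle call} at $z$ returns $f$, $\nabla_yg$ and their first two derivatives. A lower-level term $\tau\|y\|_1$ with $\tau\ge0$ is also covered: minimize the $\mu$-strongly convex function $g(x,y^+-y^-)+\tau\mathbf 1^\top(y^++y^-)+\mu\ip{y^+}{y^-}$ over $y^\pm\ge0$.

The next lemma is essentially due to \citet{yen}. Let $\chi$ be the largest norm of the pseudoinverse of a submatrix formed by linearly independent rows of $A$, and let $\chi=0$ if there is no such submatrix.

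\begin{lemma}\label{lem:lip}
Under Assumptions~\ref{as:1} and~\ref{as:2}, put $\Lambda=(1+\ell\chi)/\mu$ and $K=1+\ell(1+\chi\|B\|)/\mu$. Whenever the lower-level problems involved are feasible,
\begin{equation}\label{eq:lip}
\|y(x,b)-y(x,b')\|\le\Lambda\|b-b'\|,\qquad
\|(x,y(x,b))-(x',y(x',b))\|\le K\|x-x'\|.
\end{equation}
\end{lemma}

From now on, $\Lambda>0$ and $K\ge1$ are any known constants that satisfy \eqref{eq:lip}. Set
\[
\lambda=2C\Lambda,\qquad L=L_f+\lambda L_g,\qquad M=LK^3 .
\]
For $\eta\ge0$, let $h(r)=\lambda\sqrt{\eta^2+\|r\|^2}$. Let $\hat f$ and $\hat G$ be the second-order Taylor polynomials of $f$ and $G$ at a point $\bar z$. Our merit function and its model are
\begin{equation}\label{eq:model}
\Psi_\eta(w)=f(z)+h(r(w)),\qquad
U_{\bar z}(w)=\hat f(z)+h\bigl(\hat G(z)+u\bigr)+\frac L3\|z-\bar z\|^3 .
\end{equation}
One oracle call determines $U_{\bar z}$.

\begin{lemma}\label{lem:model}
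Under Assumptions~\ref{as:1} and~\ref{as:2}, every $w\in W$ satisfies
\begin{gather}
\Psi_\eta(w)\ge\Phi(x)+C\|y-y^*(x)\|,\label{eq:exact}\\
\Psi_\eta(w)+\frac L6\|z-\bar z\|^3\le U_{\bar z}(w)\le\Psi_\eta(w)+\frac L2\|z-\bar z\|^3.\label{eq:sandwich}
\end{gather}
Moreover, $\Psi_0(w(x,0))=\Phi(x)$ for every $x\in X$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:2}. Our methods start from any $w_1\in W$, for example one with $u=0$. Throughout, $\Delta$ is a known upper bound on $\Psi_0(w_1)-\Phi^*$. If $w_1=w(x_1,0)$, this difference is the usual gap $\Phi(x_1)-\Phi^*$.

\section{A Cubic Method with Global Model Minimization}\label{sec:3}

We first ask what is possible when only oracle calls are counted. Algorithm~\ref{alg:global} minimizes the model until the predicted decrease is small. It then adds quadratic terms centered at successive iterates, as in the proof of the Borwein--Preiss principle. The weights of these terms have a small sum, so they add little slope or curvature. Since the model error is cubic, they localize a stationary point superlinearly.

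\begin{algorithm}[ht]
\caption{Global lifted cubic regularization (GLCR)}\label{alg:global}
\textbf{Input:} $w_1\in W$ and $\eps,\gamma,\delta>0$. Use $\eta=0$ and
\[
\rho=\min\Bigl\{\frac1{30}\sqrt{\frac\eps M},\ \frac{\gamma}{300M}\Bigr\},\qquad
\alpha_j=2^{6-j}M\rho,\qquad \rho_j=2^{1-j-(3/2)^j}\rho .
\]
\textbf{Stage 1.} For $k=1,2,\dots$, compute $w_{k+1}\in\argmin_WU_{z_k}$. At the first $k$ with $U_{z_k}(w_k)-U_{z_k}(w_{k+1})\le M\rho^3$, set $w^0=w_k$ and $\phi_0(x)=2M\|x-x^0\|^3$, and go to Stage 2.

\smallskip
\textbf{Stage 2.} For $j=0,1,\dots$, \textbf{output} $x^j$ if $\rho_j\le\delta$. Otherwise set
\[
\phi_{j+1}(x)=\phi_j(x)+\alpha_j\|x-x^j\|^2,\qquad
w^{j+1}\in\argmin_{w\in W}\{U_{z^j}(w)+\phi_{j+1}(x)\}.
\]
\end{algorithm}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\eps\le C$. Algorithm~\ref{alg:global} makes
\[
\cO\Bigl(\Delta\sqrt M\,\eps^{-3/2}+\Delta M^2\gamma^{-3}+\log\log(4+\rho/\delta)\Bigr)
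\]
oracle calls. Its output lies within distance $\delta$ of an $(\eps,\gamma)$-SOSP $x^\circ$ of $\Phi$ on $X$. At $x^\circ$, inequality \eqref{eq:sosp} holds for all $x'\in X$ with the explicit remainder $-2M\|x'-x^\circ\|^3$.
\end{theorem}

The proof is in Appendix~\ref{app:3}. With $\gamma=\sqrt\eps$, the kinks cost only an additive doubly logarithmic term. However, each step of GLCR is a global nonconvex problem, whereas the steps of SLCRN are tractable. The next section removes this drawback.

\section{A Tractable Single-Loop Cubic Method}\label{sec:4}

\subsection{The FLCR Algorithm}

FLCR takes $\eta>0$, which makes the model $C^2$ with a locally Lipschitz Hessian. It asks only for an SOSP of the model on $W$. Each iteration makes one oracle call, and the lower-level problem is never solved. With $\ell_G=\ell+\|A\|+\|B\|$, the parameters are
\begin{gather}
R=\min\Bigl\{\sqrt{\frac{\eps}{2LK}},\ \frac{\gamma}{4LK^2}\Bigr\},\qquad
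\eta=\frac{LR^3}{\lambda},\qquad
\bar R=\Bigl(\frac{6\Delta}{L}+6R^3\Bigr)^{1/3},\label{eq:params}\\
\theta_k=\min\Bigl\{1,\ \frac\lambda{24},\ \frac{LR^2}{2(1+\ell_G)},\
\frac{LR}{2(1+\ell_G^2+\|D^2G(z_k)\|+L_gR)}\Bigr\}.\label{eq:theta}
\end{gather}
We also use a number $\beta_k\ge1$ that bounds $\|\nabla U_{z_k}\|$ and the Lipschitz constants of $\nabla U_{z_k}$ and $\nabla^2U_{z_k}$ on the set $\{w:\|z-z_k\|\le\bar R+1\}$. It is computed from the Taylor coefficients, as shown in \eqref{eq:beta}.

\begin{algorithm}[ht]
\caption{Face-search lifted cubic regularization (FLCR)}\label{alg:main}
\textbf{Input:} $w_1\in W$ and $\eps,\gamma>0$.

For $k=1,2,\dots$, call the oracle at $z_k$ and set $w_{k+1}=\textsc{FaceSearch}(U_{z_k},w_k,\theta_k,\beta_k)$. Stop at the first $k$ with $\|z_{k+1}-z_k\|\le R$.

\textbf{Output:} $x_{k+1}$, $y_{k+1}$, $b=r(w_{k+1})$, and the vector $a$ given by \eqref{eq:tilt}.

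\medskip
$\textsc{FaceSearch}(U,w,\theta,\beta)$. Put $\bar n=m+2n+q$ and $\omega=\theta/(3\bar n+3)$. Repeat the following round.
\begin{enumerate}[nosep,leftmargin=1.8em]
\item \emph{Project.} Set $I=I(s)$. Replace $w$ by the projection of $w-\nabla U(w)/\beta$ onto $P_I$.
\item \emph{Follow negative curvature.} Let $V$ be the linear space parallel to the smallest face of $P_I$ containing $w$. If some unit $t\in V$ has $t^\top\nabla^2U(w)t<-\theta$, choose its sign so that $\ip{\nabla U(w)}{t}\le0$. Then replace $w$ by $w+\tau t$, using the largest $\tau\le\theta/\beta$ that keeps $w$ in $P_I$, and repeat this step if $\tau<\theta/\beta$.
\item \emph{Release.} If some $i\in I(s)$ has $v\in\cN_{I(s)\setminus\{i\}}$ and $\partial_{s_i}U(w)<-\omega$, set $s_i=\omega/\beta$ for one such $i$.
\item Return $w$ if $I(s)=I$ and every move of this round was shorter than $\omega/\beta$.
\end{enumerate}
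\end{algorithm}

\subsection{Why the Data Must Be Perturbed}

FLCR ends with a small residual $b$, which we interpret as a perturbation of the lower level. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can give the unperturbed guarantee of Theorem~\ref{thm:global}.

\begin{proposition}\label{prop:hard}
For every $\gamma\ge0$, it is NP-hard to find a point within distance $\delta$ of an $(\eps,\gamma)$-SOSP of $\Phi$ on $X$. This holds for $\eps=\delta=1/(6m)$, the lower-level constraint $y\ge0$, and quadratic $f,g$ with $\mu=1$ and polynomially bounded coefficients.
\end{proposition}

The proof is in Appendix~\ref{app:hard}. Hardness of checking local optimality in bilevel programming goes back to \citet{vicente}. Our use of homogeneity to pass from checking to finding is similar to that of \citet{ahmadi}.

\subsection{One Multiplier Is Not Enough}

A more obvious lifting would store a KKT multiplier in place of the normal vector $v$. This creates false solutions \citep{dempe}. Take $f=x^2-y$ and $g=(y+1)^2/2$, with the constraints $y\ge x$ and $y\ge-x$. Then $\Phi(x)=x^2-|x|$ has a strict local maximum at $0$. Near the multiplier $(\frac12,\frac12)$, complementarity keeps both constraints active and forces $x=y=0$. So this point is a local minimizer of the KKT reformulation.

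The release step avoids this trap. The test $v\in\cN_{I(s)\setminus\{i\}}$ asks whether \emph{some} multiplier vanishes at $i$, and one linear program answers it. Related index sets appear in coderivative formulas for polyhedral normal cones \citep{qui}. Lemma~\ref{lem:face} shows that these tests, together with a search on one polyhedron $P_I$, certify second-order stationarity on all the polyhedra that meet at $w$.

\subsection{Main Convergence Result}

By the \emph{problem constants} we mean $C$, $\ell$, $L^{\pm1}$, $\lambda^{\pm1}$, $K$, $\Delta$, $\|A\|$, $\|B\|$ and the norms of the derivatives returned at $z_1$.

\begin{theorem}[Convergence of Algorithm~\ref{alg:main}]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\eps\le C/4$ and $\gamma>0$. Algorithm~\ref{alg:main} makes at most
\[
8+\Delta\max\bigl\{17\sqrt M\,\eps^{-3/2},\ 384M^2\gamma^{-3}\bigr\}
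\]
oracle calls, which is $\cO(\eps^{-1.5})$ for $\gamma=\sqrt\eps$. Its output $(x,y,a,b)$ satisfies $y=y(x,b)$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The point $x$ is an $(\eps,\gamma)$-SOSP of $\Phi_{a,b}$ on $X_b$.
\item We have $\|a\|\le\eps/K$ and $\|b\|\le2\eps^{3/2}/(\lambda\sqrt M)$. Consequently, on $X_b$ the difference $\Phi_{a,b}-\Phi_{0,b}$ is $\eps$-Lipschitz, and $|\Phi_{0,b}-\Phi|\le\eps^{3/2}/\sqrt M$.
\item All other work consists of elementary operations, linear programs, convex quadratic programs and symmetric eigenvalue problems. Their number and size are polynomial in $m,n,q,1/\eps,1/\gamma$, the number of inequalities defining $X$, and the problem constants.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The delicate point is that the penalty $h$ has curvature of order $1/\eta\asymp R^{-3}$, which could amplify the model error. Along the solution graph of the perturbed problem, however, this curvature multiplies only the \emph{square} of the Jacobian error. That error is $\cO(R^2)$, so the product is $\cO(R)$, which is the accuracy a second-order certificate needs.

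\begin{corollary}\label{cor:smooth}
Suppose also that $q=0$, $X=\RR^m$, and that $\nabla^2f$ and the second derivative of $\nabla_yg$ are bounded, as in \citet{bi}. For $\eps\le1$, Algorithm~\ref{alg:main} with suitably scaled tolerances finds a point satisfying \eqref{eq:smoothsosp} for the unperturbed $\Phi$ in $\cO(\eps^{-1.5})$ oracle calls.
\end{corollary}

The exponent in Theorem~\ref{thm:main} is optimal. Take $q=0$, $X=\RR^m$, $g=\|y\|^2/2$ and $f$ independent of $y$. Then $\Phi_{a,b}-f$ is constant, so (i) gives $\|\nabla f(x)\|\le\eps$. By \citet[Theorem~1]{carmon}, every deterministic method needs $\Omega(\Delta\sqrt{L_f}\,\eps^{-3/2})$ calls to achieve this on some function, in high enough dimension, with an $L_f$-Lipschitz Hessian and initial gap at most $\Delta$. That bound holds even if the oracle returns derivatives of all orders.

The result has limits. The certificate (i) is infinitesimal, like \eqref{eq:smoothsosp}, and lacks the explicit remainder of Theorem~\ref{thm:global}. Part (iii) assumes exact arithmetic, and its polynomial has high degree. We report no experiments and make no claim about practical speed.

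\appendix

\section{Proofs for Section~\ref{sec:2}}\label{app:2}

\subsection{Proof of Lemma~\ref{lem:lip}}
Let $\Pi(\tilde y,\tilde c)$ be the projection of $\tilde y$ onto the nonempty set $\{y:Ay\le\tilde c\}$. By the KKT conditions and Carath\'eodory's theorem, $\tilde y-\Pi(\tilde y,\tilde c)$ is a nonnegative combination of a linearly independent set $J$ of active rows. Therefore
\[
\Pi(\tilde y,\tilde c)=\tilde y-A_J^\top(A_JA_J^\top)^{-1}(A_J\tilde y-\tilde c_J),
\]
where the last term is absent if $J=\emptyset$. Fix $\tilde y$ and $J$. The vectors $\tilde c$ for which this formula gives a feasible point with nonnegative multipliers form a polyhedron. On that polyhedron the formula is the projection, and it is $\chi$-Lipschitz in $\tilde c$. Finitely many such polyhedra cover the segment between any two feasible right-hand sides. Hence $\Pi$ is $\chi$-Lipschitz in $\tilde c$. It is also nonexpansive in $\tilde y$.

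The point $y=y(x,b)$ satisfies
\[
y=\Pi\bigl(y-(\nabla_yg(x,y)-b^1)/\ell,\ c+b^2-Bx\bigr),
\]
and the map $y\mapsto y-\nabla_yg(x,y)/\ell$ is $(1-\mu/\ell)$-Lipschitz. Subtracting the same identity for $y'=y(x',b')$ gives
\[
\frac\mu\ell\|y-y'\|\le(1+\chi\|B\|)\|x-x'\|+\Bigl(\frac1\ell+\chi\Bigr)\|b-b'\| ,
\]
which implies \eqref{eq:lip}.\qed

\subsection{Proof of Lemma~\ref{lem:model}}
Since $y=y(x,r(w))$, Lemma~\ref{lem:lip} gives $h(r(w))\ge\lambda\|r(w)\|\ge2C\|y-y^*(x)\|$. Also $f(z)\ge\Phi(x)-C\|y-y^*(x)\|$. Adding the two bounds proves \eqref{eq:exact}.

With $d=\|z-\bar z\|$, Taylor's theorem gives $|f(z)-\hat f(z)|\le L_fd^3/6$ and $\|G(z)-\hat G(z)\|\le L_gd^3/6$. Since $h$ is $\lambda$-Lipschitz, \eqref{eq:sandwich} follows. The last claim holds because $w(x,0)$ has zero residual.\qed

\medskip
We use two further facts below. First, the Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz and has norm $2\|z\|$ at $z$. Second, if $x\in X_b$, then $x\in X_{(1-\tau)b}$ for $\tau\in[0,1]$. Indeed, the lower level is feasible at both $b$ and $0$, and we can take a convex combination of feasible points.

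\section{Proof of Theorem~\ref{thm:global}}\label{app:3}

Write $\Psi=\Psi_0$. By Lemma~\ref{lem:model}, $z$ is bounded on each sublevel set of a model in $W$, and the penalty term then bounds $u$. So all subproblems have minimizers. The choice of $\rho$ gives $900M\rho^2\le\eps\le C$.

\emph{Stage 1.} By \eqref{eq:sandwich}, each iteration except the last decreases $\Psi$ by more than $M\rho^3$. Hence there are at most $1+\Delta/(M\rho^3)$ iterations. The stopping rule and \eqref{eq:sandwich} give
\begin{equation}\label{eq:stop}
\Psi(w^0)\le\Psi(w)+\frac L2\|z-z^0\|^3+M\rho^3\qquad\text{for all }w\in W.
\end{equation}
Let $b=r(w^0)$, and suppose that $\Lambda\|b\|>K\rho$. Put $\tau=K\rho/(\Lambda\|b\|)$ and $w=w(x^0,(1-\tau)b)$. Then $\|z-z^0\|\le K\rho$, and
\[
\Psi(w)\le\Psi(w^0)+CK\rho-\lambda\tau\|b\|=\Psi(w^0)-CK\rho .
\]
Now \eqref{eq:stop} yields $CK\le\frac32M\rho^2$, a contradiction. Thus $\|y^0-y^*(x^0)\|\le\Lambda\|b\|\le K\rho$.

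Next apply \eqref{eq:stop} to $w=w(x,0)$, for which $\|z-z^0\|\le K(\|x-x^0\|+\rho)$. This gives
\begin{equation}\label{eq:base}
\Psi(w^0)\le\Phi(x)+2M\|x-x^0\|^3+3M\rho^3\qquad\text{for all }x\in X.
\end{equation}

\emph{Stage 2.} The parameters satisfy
\[
\alpha_{j+1}\rho_{j+1}^2=4M\rho_j^3\le\alpha_j\rho_j^2,\qquad
\rho_j\le2^{-j}\rho,\qquad \alpha_j\rho_j\le C,\qquad \sum_j\alpha_j\le128M\rho .
\]
Let $V_j=\min_X(\Phi+\phi_j)$. The minimum exists because $\Phi$ is continuous and bounded below, and $\phi_j$ is coercive. We show by induction that
\begin{equation}\label{eq:inv}
\Psi(w^j)+\phi_j(x^j)\le V_j+\alpha_j\rho_j^2 .
\end{equation}
The case $j=0$ follows from \eqref{eq:base}. Assume \eqref{eq:inv}. Let $x_j^\circ$ minimize $\Phi+\phi_{j+1}$ on $X$, and put $e_j=\|y^j-y^*(x^j)\|$. By \eqref{eq:exact},
\begin{equation}\label{eq:chain}
V_j+\alpha_j\|x_j^\circ-x^j\|^2\le V_{j+1}\le\Phi(x^j)+\phi_j(x^j)\le V_j+\alpha_j\rho_j^2-Ce_j .
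\end{equation}
Hence $\|x_j^\circ-x^j\|\le\rho_j$ and $e_j\le\rho_j$. Comparing $w^{j+1}$ with $w(x_j^\circ,0)$ in the subproblem and using \eqref{eq:sandwich}, we obtain
\[
\Psi(w^{j+1})+\phi_{j+1}(x^{j+1})\le V_{j+1}+\frac L2(2K\rho_j)^3=V_{j+1}+\alpha_{j+1}\rho_{j+1}^2 .
\]
This completes the induction. Combined with \eqref{eq:exact} and \eqref{eq:chain}, it also gives
\[
\alpha_j\|x^{j+1}-x^j\|^2\le\Phi(x^{j+1})+\phi_{j+1}(x^{j+1})-V_j\le2\alpha_j\rho_j^2 .
\]

\emph{The output.} The last index is $J=\cO(\log\log(4+\rho/\delta))$. Define $\phi=\phi_{J+1}$ by the same recursion, and let $x^\circ=x_J^\circ$. Then $\|x^\circ-x^J\|\le\rho_J\le\delta$. For every $j\le J$ we have $\|x^\circ-x^j\|\le\sqrt2\sum_i\rho_i\le3\rho$. Therefore
\[
\|\nabla\phi(x^\circ)\|\le(54+768)M\rho^2\le\eps,\qquad
\|\nabla^2\phi(x^\circ)\|\le(36+256)M\rho\le\gamma .
\]
By minimality, $\Phi(x')-\Phi(x^\circ)\ge\phi(x^\circ)-\phi(x')$ for all $x'\in X$. Since $\nabla^2\phi$ is $12M$-Lipschitz, Taylor's theorem gives \eqref{eq:sosp} with $\xi=-\nabla\phi(x^\circ)$ and remainder $-2M\|x'-x^\circ\|^3$.\qed

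\section{Proofs for Section~\ref{sec:4}}

\subsection{Technical Lemmas}

The first lemma analyzes the search on the model. The second transfers its certificate to the hyperfunction. In both, $U=U_{z_k}$, $\theta=\theta_k$ and $\beta=\beta_k$.

\begin{lemma}\label{lem:face}
Suppose that $w_k\in W$ and $U(w_k)\le\Phi^*+\Delta+LR^3$. Then \textsc{FaceSearch} stops within
\[
(q+1)\bigl(1+3\beta^2(\Delta+LR^3)/\omega^3\bigr)
\]
rounds, each with at most $\bar n+2$ moves. It returns a $(\theta,\theta)$-SOSP $w$ of $U$ on $W$, and $U(w)\le U(w_k)$.
\end{lemma}

\begin{proof}
\emph{Termination.} Every move stays in $W$. By Lemma~\ref{lem:model}, any $w\in W$ with $U(w)\le U(w_k)$ satisfies $U(w)\ge\Phi^*$ and $\|z-z_k\|\le\bar R$. A move from such a point has length at most $1$, so the bounds defining $\beta$ apply along it. A move of length $\tau$ then decreases $U$ by at least
\[
\frac{\beta\tau^2}2\ \text{ in step 1},\qquad
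\frac{\theta\tau^2}2-\frac{\beta\tau^3}6\ge\frac{\theta\tau^2}3\ \text{ in step 2},\qquad
\frac{\omega^2}{2\beta}\ \text{ in step 3}.
\]
By induction, $U$ never increases. A move of step 2 stays in the current face. If it is shorter than $\theta/\beta$, it ends in a face of smaller dimension. So step 2 makes at most $\bar n$ moves per round.

Call a move \emph{long} if its length is at least $\omega/\beta$. A long move decreases $U$ by at least $\omega^3/(3\beta^2)$. Every release is long. Hence a round with no long move either terminates or strictly enlarges $I(s)$, and at most $q$ rounds of the latter kind can occur in succession. The bound on the number of rounds follows.

\emph{The last round.} Let this round start at $w^-$, reach $w^+$ after step 1, and end at $w$. Let $E$ be the smallest face of $P_I$ containing $w$, and let $V$ be its parallel space. Put $I_0=\{i\in I:v\in\cN_{I\setminus\{i\}}\}$. No move was long and $I(s)=I$, so the tests in steps 2 and 3 both failed at $w$:
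\begin{equation}\label{eq:tests}
t^\top\nabla^2U(w)t\ge-\theta\|t\|^2\quad(t\in V),\qquad
\partial_{s_i}U(w)\ge-\omega\quad(i\in I_0).
\end{equation}
Let $\nu=\nabla U(w^-)+\beta(w^+-w^-)$. Then
\[
\|\nu-\nabla U(w)\|\le\beta\|w^+-w^-\|+\beta\|w-w^-\|\le(\bar n+2)\omega .
\]
By the projection property, $w^+$ minimizes $\ip\nu\cdot$ on $P_I$. So does every point of the smallest face containing $w^+$, and that face contains $E$.

Every face of a polyhedron is exposed. Choose $\nu_0$ with $\|\nu_0\|\le1$ such that the minimizers of $\ip{\nu_0}\cdot$ on $P_I$ are exactly $E$. Define $\nu'$ to equal $\nu+\omega\nu_0$, except that
\[
\nu'_{s_i}=\partial_{s_i}U(w)+2\omega\qquad(i\in I).
\]
The coordinates $s_I$ vanish on $P_I$, so the minimizers of $\ip{\nu'}\cdot$ on $P_I$ are also exactly $E$. Put $\zeta=\nabla U(w)-\nu'$. Then $\|\zeta\|\le(\bar n+3+2\sqrt q)\omega\le\theta$.

The tangent cone of $P_I$ at $w$ is polyhedral and contains $V$. On this cone, $\ip{\nu'}\cdot$ is nonnegative and vanishes exactly on $V$. The unit vectors of the cone that are orthogonal to $V$ form a compact set. Hence there is $\sigma\in(0,\omega]$ such that
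\begin{equation}\label{eq:sharp}
\ip{\nu'}{w''-w}\ge\sigma\dist(w''-w,V)\qquad\text{for all }w''\in P_I.
\end{equation}

\emph{From $P_I$ to $W$.} Let $w'\in W$ be sufficiently close to $w$. Then $I(s')\subseteq I$, so $v'\in\cN_I$. Replacing $s'_I$ by zero therefore gives a point $w''\in P_I$. If $i\in I$ and $s_i'>0$, then $v'\in\cN_{I\setminus\{i\}}$. This cone is closed, so for $w'$ close enough to $w$ we must have $i\in I_0$. In that case \eqref{eq:tests} gives $\nu'_{s_i}\ge\omega$. Together with \eqref{eq:sharp}, this yields
\[
\ip{\nu'}{w'-w}\ge\sigma\dist(w''-w,V)+\omega\|w'-w''\|\ge\sigma\dist(w'-w,V).
\]
Write $t=w'-w=t_V+t_\perp$, with $t_V\in V$ and $t_\perp\perp V$. By Taylor's theorem and \eqref{eq:tests},
\[
U(w')-U(w)-\ip\zeta t\ge\sigma\|t_\perp\|-\frac\theta2\|t_V\|^2-\frac{3\beta}2\|t\|\|t_\perp\|+o(\|t\|^2).
\]
For small $\|t\|$, the first term dominates the third. This proves \eqref{eq:sosp} for $U$ with the vector $\zeta$.
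\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eps\le C/4$. Let $w=(z,u)$ be a $(\theta,\theta)$-SOSP of $U$ on $W$, with vector $\zeta=(\zeta_z,\zeta_u)$, and suppose that $\|z-z_k\|\le R$. Define
\begin{equation}\label{eq:tilt}
b=r(w),\qquad p'=\nabla_uU(w)-\zeta_u,\qquad
(\xi,a)=\nabla f(z)+DG(z)^\top p'-\nabla_zU(w)+\zeta_z .
\end{equation}
Then $\|(\xi,a)\|\le2LR^2$, $\|b\|\le4\eta$, and $x$ is a $(2LR^2,4LK^2R)$-SOSP of $\Phi_{a,b}$ on $X_b$.
\end{lemma}

\begin{proof}
\emph{The linear terms.} Put $d=\|z-z_k\|$, $\hat r=\hat G(z)+u$ and $p=\nabla h(\hat r)$. Then $\|p\|\le\lambda$, and
\[
\nabla_uU(w)=p,\qquad \nabla_zU(w)=\nabla\hat f(z)+D\hat G(z)^\top p+Ld(z-z_k).
\]
We have $\|\nabla f(z)-\nabla\hat f(z)\|\le L_fd^2/2$ and $\|DG(z)-D\hat G(z)\|\le L_gd^2/2$. Also $\|DG\|\le\ell_G$ and $\|p-p'\|\le\theta$. By \eqref{eq:theta},
\[
\|(\xi,a)\|\le\tfrac32LR^2+(1+\ell_G)\theta\le2LR^2 .
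\]
Introduce the Lagrangian $\cL(w')=f(z')-\ip{(\xi,a)}{z'}+\ip{p'}{r(w')}$. Definition \eqref{eq:tilt} gives $\nabla\cL(w)=\nabla U(w)-\zeta$. Expand $\cL-U$ to second order and use the stationarity of $w$. For $w'=w+t\in W$, we get
\begin{equation}\label{eq:lag}
\cL(w')-\cL(w)\ge-\frac\theta2\|t\|^2-\frac12t^\top\bigl(\nabla^2U(w)-\nabla^2\cL(w)\bigr)t+o(\|t\|^2).
\end{equation}

\emph{The curvature.} Write $t=(t_z,t_u)$. Since $\nabla^2h\preceq(\lambda/\eta)I$,
\begin{align*}
t^\top\nabla^2U(w)t&\le t_z^\top\nabla^2\bigl(f+\ip pG\bigr)(z_k)\,t_z+2Ld\|t_z\|^2+\frac\lambda\eta\|D\hat G(z)t_z+t_u\|^2,\\
t^\top\nabla^2\cL(w)t&=t_z^\top\nabla^2\bigl(f+\ip{p'}G\bigr)(z)\,t_z .
\end{align*}
The function $f+\ip pG$ has an $L$-Lipschitz Hessian. Therefore
\begin{equation}\label{eq:hess}
t^\top\bigl(\nabla^2U(w)-\nabla^2\cL(w)\bigr)t\le\bigl(3LR+\theta\|D^2G(z)\|\bigr)\|t_z\|^2+\frac\lambda\eta\|D\hat G(z)t_z+t_u\|^2 .
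\end{equation}
Now take $w'=w(x',b)$ with $x'\to x$ in $X_b$. Then $\|t_z\|\le K\|x'-x\|$ and $t_u=G(z)-G(z')$. Consequently,
\[
\|t\|^2\le(1+\ell_G^2)\|t_z\|^2,\qquad
\|D\hat G(z)t_z+t_u\|\le\frac{L_gR^2}2\|t_z\|+\cO(\|t_z\|^2).
\]
Because $\eta=LR^3/\lambda$ and $\lambda L_g\le L$, we have $(\lambda/\eta)L_g^2R^4/4\le LR/4$. Moreover, $\|D^2G(z)\|\le\|D^2G(z_k)\|+L_gR$, so \eqref{eq:theta} gives $\theta(1+\ell_G^2+\|D^2G(z)\|)\le LR/2$. Substitute these bounds and \eqref{eq:hess} into \eqref{eq:lag}. Since $r(w')=r(w)$, we obtain
\[
\Phi_{a,b}(x')-\Phi_{a,b}(x)-\ip\xi{x'-x}=\cL(w')-\cL(w)\ge-2LK^2R\|x'-x\|^2+o(\|x'-x\|^2).
\]

\emph{The residual.} Take $w'=w(x,(1-\tau)b)$ with $\tau\downarrow0$. Then $\|t\|=\cO(\tau)$, and \eqref{eq:lag} and \eqref{eq:lip} give
\[
-\cO(\tau^2)\le\cL(w')-\cL(w)\le\tau(C+\|a\|)\Lambda\|b\|-\tau\ip{p'}b .
\]
Since $\|a\|\le2LR^2\le\eps/K\le C/4$, we get $\ip{p'}b\le\frac58\lambda\|b\|$. As $\theta\le\lambda/24$, it follows that $\ip pb\le\frac23\lambda\|b\|$.

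On the other hand, convexity of $h$ gives $\ip p{\hat r}\ge h(\hat r)-h(0)\ge\lambda(\|\hat r\|-\eta)$. Also $\|b-\hat r\|\le L_gR^3/6\le\eta/6$. Hence $\ip pb\ge\lambda(\|b\|-\frac43\eta)$. The two bounds on $\ip pb$ give $\|b\|\le4\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\Psi_\eta(w_1)\le\Psi_0(w_1)+\lambda\eta\le\Phi^*+\Delta+LR^3$. By induction, Lemma~\ref{lem:face} applies at every iteration, because \eqref{eq:sandwich} gives
\[
\Psi_\eta(w_{k+1})+\frac L6\|z_{k+1}-z_k\|^3\le U_{z_k}(w_{k+1})\le U_{z_k}(w_k)=\Psi_\eta(w_k).
\]
Since $\Psi_\eta\ge\Phi^*$ on $W$, at most $6+6\Delta/(LR^3)$ iterations fail the stopping test. We add one call for the last iteration and one to evaluate \eqref{eq:tilt}. Substituting \eqref{eq:params} gives the stated oracle bound.

Lemma~\ref{lem:transfer} applies to the output. By \eqref{eq:params},
\[
2LR^2\le\frac\eps K,\qquad 4LK^2R\le\gamma,\qquad 4\eta\le\frac{2\eps^{3/2}}{\lambda\sqrt M}.
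\]
This proves (i) and the bounds on $a$ and $b$. By \eqref{eq:lip}, the function $\Phi_{a,b}-\Phi_{0,b}$ is $K\|a\|$-Lipschitz, and $|\Phi_{0,b}-\Phi|\le C\Lambda\|b\|$. This proves (ii).

For (iii), let $S_k\ge1$ bound the first two derivatives of $\hat f$ and of $w\mapsto\hat G(z)+u$ on the set $\{\|z-z_k\|\le\bar R+1\}$. These derivatives do not depend on $u$, so $S_k$ can be read off from the Taylor coefficients. The derivative of $h$ of order $j\in\{1,2,3\}$ has norm $\cO(\lambda\eta^{1-j})$. By the chain rule, we may take
\begin{equation}\label{eq:beta}
\beta_k=c_0\bigl((1+\lambda)(1+1/\eta)^2S_k^3+L(\bar R+1)^2\bigr)
\end{equation}
with a numerical constant $c_0$. We have $\|z_k-z_1\|\le k\bar R$, and $k$ is polynomially bounded. Assumption~\ref{as:2} then bounds the derivatives at $z_k$ polynomially in terms of those at $z_1$. Hence $S_k$, $\beta_k$ and $1/\theta_k$ are polynomially bounded. By Lemma~\ref{lem:face}, so is the number of moves.

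It remains to carry out each move. Writing $v=A_I^\top\pi$ with $\pi\ge0$ makes step 1 a convex quadratic program. Each release test and each maximal step length is a linear program. The faces of $P_I$ are products of faces of its factors. For $X$ and for $s$, the smallest face is given by the active inequalities. The smallest face of $\cN_I$ containing $v$ is generated by the rows $i$ for which some $\pi\ge0$ with $A_I^\top\pi=v$ has $\pi_i>0$. Finding these rows takes at most $q$ linear programs. The curvature test is then an eigenvalue problem on $V$.

Finally, the output $a$ requires the vector $\nu_0$ from Lemma~\ref{lem:face}. For $X$ and $s$, take the sum of the active inward normals. For $\cN_I$, one linear program finds a vector whose inner product is zero with the rows in the face and at least one with the other rows in $I$. Rescaling gives $\nu_0$.\qed

\subsection{Proof of Corollary~\ref{cor:smooth}}

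Let $z=(x,y(x,b))$ and $H=\nabla^2_{yy}g(z)$. Put
\[
p=-H^{-1}(\nabla_yf(z)-a),\qquad Z=\begin{pmatrix}I\\-H^{-1}\nabla^2_{yx}g(z)\end{pmatrix}.
\]
Implicit differentiation of $\nabla_yg(z)=b$ gives
\[
\nabla\Phi_{a,b}(x)=\nabla_xf(z)+\nabla^2_{xy}g(z)p,\qquad
\nabla^2\Phi_{a,b}(x)=Z^\top\nabla^2\bigl(f+\ip p{\nabla_yg}\bigr)(z)Z,
\]
where $p$ is held fixed in the last Hessian. These expressions depend on $b$ only through $y(x,b)$. For $\|a\|\le C$ they are Lipschitz in $(y,a)$, uniformly in $x$, because $\nabla_xf$ is Lipschitz and every other factor is bounded and Lipschitz. By \eqref{eq:lip}, they differ from $\nabla\Phi(x)$ and $\nabla^2\Phi(x)$ by $\cO(\|a\|+\|b\|)$. Now apply Theorem~\ref{thm:main} with tolerances $(c_1\eps,\sqrt\eps/2)$, where $c_1>0$ is sufficiently small and independent of $\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We reduce from the NP-complete problem of deciding whether a graph with $N$ vertices and edge set $\mathcal E$ has a cut of size at least $k$, where $k\le|\mathcal E|$. Let $m=N+1$, write $x=(x_0,x_1,\dots,x_N)$, and put
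\begin{gather*}
X=\{x:|x_i|\le x_0,\ 1\le i\le N\},\qquad \Phi(x)=H(x)+\tfrac12\|x\|^2,\\
H(x)=(N+4k-2)x_0-\sum_{i=1}^N|x_i|-2\sum_{ij\in\mathcal E}|x_i-x_j| .
\end{gather*}
For each linear form $l$ inside an absolute value, introduce a variable $y_l\ge0$ with lower-level cost $\frac12(y_l-l(x))^2$. Then $|l(x)|=2y_l^*(x)-l(x)$, so $\Phi$ is a hyperfunction of the required kind. It is coercive, so SOSPs exist.

The function $H$ is concave and positively homogeneous. On the extreme ray of $X$ that corresponds to a cut of size $j$, it equals $(4k-4j-2)x_0$.

Suppose that every cut has size less than $k$. Then $H\ge0$ on $X$. At any $x\ne0$, the slope of $\Phi$ toward the origin is at most $-\|x\|$. So every $(\eps,\gamma)$-SOSP has $\|x\|\le\eps$.

Suppose instead that some cut has size at least $k$. We claim that at every $x\in X$, some feasible unit direction has $H$-slope at most $-1/m$. There are three cases.
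\begin{itemize}[nosep]
\item If $x=0$, follow the ray of that cut.
\item If $|x_i|<x_0$ for some $i$, then $H$ is concave and piecewise linear in $x_i$, with odd integer slopes. One of the two coordinate directions therefore has slope at most $-1$.
\item Otherwise $x$ is a nonzero point of an extreme ray. Since $|4k-4j-2|\ge2$, one of the two directions along the ray has slope at most $-2/\sqrt m$.
\end{itemize}
The quadratic term changes each slope by at most $\|x\|$. So every $(\eps,\gamma)$-SOSP has $\|x\|\ge1/m-\eps=5\eps$.

A point within distance $\delta=\eps$ of an SOSP thus has norm at most $2\eps$ if no cut reaches size $k$, and at least $4\eps$ otherwise. Its norm decides the instance.\qed

\end{document}
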